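# Estimating Structured Gaussian Vector Autoregressive Models without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melnyk and Banerjee analyzed the estimation of stable, stationary Gaussian vector autoregressive (VAR) models under any norm penalty that separates across rows. Their two main theorems, a bound on the regularization parameter and a restricted eigenvalue condition, rest on generic chaining. We give short proofs, with explicit constants, from Jensen's inequality, Gaussian concentration and Gordon's comparison inequality. We obtain the restricted eigenvalue theorem in full, on the product of row error sets named in its statement. We obtain the bound on the regularization parameter, even without its second term, whenever the confidence exponent is at most the sample size. For much larger exponents the printed bound is false; we give a counterexample and a corrected bound valid for all exponents.

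## 1 Introduction

The error analysis of least squares with a norm penalty reduces to two estimates. The correlation between the design and the noise must be small in the dual norm, and the design must be bounded below on a cone of possible errors. For independent Gaussian samples, both follow quickly from classical Gaussian inequalities [3, 6, 10, 15].

This paper shows that the same inequalities suffice for the VAR model of order $d$,

$$x_t=A_1x_{t-1}+\cdots+A_dx_{t-d}+\epsilon_t,\qquad x_t\in\mathbb R^p. \tag{1}$$

Throughout, the $\epsilon_t$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$, and the process is stable and stationary. The design now depends on the noise, its rows are correlated, and for $d>1$ the same observation occurs in several rows. Each of these difficulties can be removed in one step.

Our targets are Theorems 4.3 and 4.4 of Melnyk and Banerjee [14], and we keep their numbering. Two points in the printed statements need repair.

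- Their Theorem 4.3 cannot hold in general for failure probabilities $e^{-\tau}$ with $\tau$ much larger than the sample size $N$. We prove it as printed for $\tau\le N$, and with a corrected second term for all $\tau$.
- Their Theorem 4.4 describes the error set as a product over rows, although an earlier definition gives a larger set. We use the product. It contains the estimation error, and the theorem is false for the larger set.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the guarantees and outlines the argument, and Section 5 concludes. Appendix A recalls the Gaussian inequalities, Appendices B–D contain the proofs, and Appendix E gives the two counterexamples.

## 2 Related Work

Basu and Michailidis [4] treated the $L_1$ penalty and showed how to control temporal dependence through the spectral density. The covariance estimate in Appendix B is essentially theirs. Melnyk and Banerjee [14] passed to general norms within the framework of [3]. They use a Bernstein inequality for martingales, two chaining arguments, the majorizing measure theorem, and an inequality $\gamma_1\le\gamma_2^2$ between Talagrand's functionals. Tyagi and Efimov [18, Remark 2] report that they could not validate this inequality, and that the later analysis in [13] also uses it. It cannot hold for all sets, since its two sides scale differently under dilation.

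The recent papers [16, 18] study first-order systems under convex constraints. They rely on bounds for suprema of chaos processes [8, 11], which are themselves proved by chaining, and their error bounds retain a $\gamma_1$ term. They allow sub-Gaussian noise and constraints that couple the rows, which we do not. Tyagi and Efimov point out that Gordon's mesh theorem is unavailable in their setting.

Our argument uses no chaining, directly or through a cited theorem. Its ingredients are known. The comparison process in Appendix D is Gordon's [10], applied to independent rows with correlated coordinates in [15]. Carrying a common additive term through that comparison is familiar from [17]. The decoupling in Appendix C is a form of the classical Gaussian decoupling in [1]. Dividing a Toeplitz design into groups of rows without shared entries appears in compressed sensing [2]. Our contribution is to combine these devices into a short proof for VAR models of every order, with no loss in the leading term of the restricted eigenvalue bound.

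## 3 Structured VAR Model

We write $\|\cdot\|_2$ for the Euclidean and operator norms. For a random matrix $W$, $\operatorname{Cov}(W)$ is the covariance of the vector of all its entries. The letters $g,h$ denote standard Gaussian vectors, independent of each other and of everything else. The Gaussian width of a set $S$ is $w(S)=\mathbb E\sup_{u\in S}\langle h,u\rangle$.

### 3.1 Regularized Estimator

Given $x_0,\ldots,x_T$, let $N=T-d+1\ge1$. Define $X\in\mathbb R^{N\times dp}$ and $Y,E\in\mathbb R^{N\times p}$ by their rows:

$$X_{i,:}=(x_{i+d-2}^T,\ldots,x_{i-1}^T),\qquad Y_{i,:}=x_{i+d-1}^T,\qquad E_{i,:}=\epsilon_{i+d-1}^T.$$

Then $Y_{:,j}=X\beta_j^*+E_{:,j}$, where $\beta_j^*\in\mathbb R^{dp}$ is row $j$ of $[A_1\ \cdots\ A_d]$. Put $Z=I_p\otimes X$, $\mathbf y=\operatorname{vec}(Y)$ and $\boldsymbol\epsilon=\operatorname{vec}(E)$. For any norm $R$ on $\mathbb R^{dp}$ and $\lambda_N>0$, the estimator is

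$$\hat{\boldsymbol\beta}\in\operatorname*{argmin}_{\boldsymbol\beta=(\beta_1,\ldots,\beta_p)}\ \frac1N\|\mathbf y-Z\boldsymbol\beta\|_2^2+\lambda_NR(\boldsymbol\beta),\qquad R(\boldsymbol\beta)=\sum_{j=1}^pR(\beta_j). \tag{2}$$

This splits into $p$ separate problems, and the dual norm satisfies

$$R^*(Z^T\boldsymbol\epsilon)=\max_jR^*(X^TE_{:,j}). \tag{3}$$

### 3.2 Stability of VAR Model

Let $\mathbf A$ be the companion matrix, with first block row $[A_1\ \cdots\ A_d]$, identity blocks just below the diagonal, and zeros elsewhere. Stability means that its spectral radius is less than one. With $H(z)=I-\sum_{k=1}^dA_kz^k$, the two model constants of [14] are

$$\mathscr L=\frac{\Lambda_{\min}(\Sigma)}{\max_{|z|=1}\|H(z)\|_2^2},\qquad \mathscr M=\Lambda_{\max}(\Sigma)\max_{|z|=1}\|(I-z\mathbf A)^{-1}\|_2^2,$$

where $\Lambda_{\min}$ and $\Lambda_{\max}$ denote extreme eigenvalues.

### 3.3 Properties of Data Matrix $X$

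Repeated entries make $\operatorname{Cov}(X)$ singular. However, rows at distance $d$ or more have no observation in common. For $k=1,\ldots,d$, let $X^{(k)}$ consist of the rows with index $i\equiv k\pmod d$. Empty blocks are omitted.

**Lemma 3.1.** *Each block satisfies $\mathscr LI\preceq\operatorname{Cov}(X^{(k)})\preceq(\mathscr M/d)I$. In particular, $d\mathscr L\le\mathscr M$. Moreover, $\operatorname{Cov}(X)\preceq\mathscr MI$.*

The proof is in Appendix B.

## 4 Regularized Estimation Guarantees

Let $\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$, with blocks $\Delta_j$. Fix $r>1$ and define

$$\Omega_{E_j}=\Big\{u:R(\beta_j^*+u)\le R(\beta_j^*)+\tfrac1rR(u)\Big\},\qquad \Omega_E=\Omega_{E_1}\times\cdots\times\Omega_{E_p}.$$

Set $\Theta_j=\operatorname{cone}(\Omega_{E_j})\cap S^{dp-1}$ and $\Psi_j=\sup_{u\in\Theta_j}R(u)$, and write $w(\Theta)=\max_jw(\Theta_j)$. If $\Theta_j$ is empty, take $\Psi_j=w(\Theta_j)=0$. Two standard deterministic facts [3, 14] connect the main theorems to estimation.

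**Lemma 4.1.** *If $\lambda_N\ge2rR^*(Z^T\boldsymbol\epsilon/N)$, then $\Delta\in\Omega_E$.*

**Lemma 4.2.** *If, in addition, $\|Z\delta\|_2\ge\sqrt{\kappa N}\|\delta\|_2$ for some $\kappa>0$ and all $\delta\in\operatorname{cone}(\Omega_E)$, then $\|\Delta_j\|_2\le\frac{1+r}{r}\frac{\lambda_N}{\kappa}\Psi_j$ for every $j$.*

*Proof of both lemmas.* Comparing $\hat\beta_j$ with $\beta_j^*$ in the $j$-th problem of (2), and using (3), gives

$$\frac1N\|X\Delta_j\|_2^2\le\lambda_N\Big(\tfrac1rR(\Delta_j)+R(\beta_j^*)-R(\beta_j^*+\Delta_j)\Big).$$

The left side is nonnegative, so $\Delta_j\in\Omega_{E_j}$. The right side is then at most $\lambda_N(1+1/r)\Psi_j\|\Delta_j\|_2$. The hypothesis of Lemma 4.2, applied to the vector with block $\Delta_j$ and zeros elsewhere, bounds the left side below by $\kappa\|\Delta_j\|_2^2$. ∎

### 4.1 High Probability Bounds

Let $\Omega_R=\{u\in\mathbb R^{dp}:R(u)\le1\}$, and put

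$$\phi=\max_{u\in\Omega_R}\|u\|_2,\qquad K=2e\sqrt{\mathscr M\Lambda_{\max}(\Sigma)}.$$

**Theorem 4.3.** *In the stable, stationary Gaussian model (1), for every $\tau\ge2$, with probability at least $1-pe^{-\tau}$,*

$$R^*\Big(\frac1NZ^T\boldsymbol\epsilon\Big)\le\frac KN\big(\sqrt N+\sqrt\tau\big)\big(w(\Omega_R)+\phi\sqrt\tau\big). \tag{4}$$

*Consequently, for any $\epsilon_1,\epsilon_2>0$ and $\tau=\min(\epsilon_2^2,\epsilon_1)$, with probability at least $1-e^2\exp(-\tau+\log p)$,*

$$R^*\Big(\frac1NZ^T\boldsymbol\epsilon\Big)\le4K(1+\epsilon_2)\frac{w(\Omega_R)}{\sqrt N}+K\epsilon_1\frac{\phi}{N}. \tag{5}$$

*If $\tau\le N$, the last term of (5) can be deleted.*

**Theorem 4.4.** *In the same model, with $\Omega_E$ the product set above, for every $\eta>0$, with probability at least $1-\exp(-\eta^2/(2\mathscr M)+\log p)$,*

$$\inf_{0\ne\delta\in\operatorname{cone}(\Omega_E)}\frac{\|(I_p\otimes X)\delta\|_2}{\|\delta\|_2}\ \ge\ \sqrt{N\mathscr L}-\sqrt{\mathscr M}-\sqrt{\mathscr M}\,w(\Theta)-\eta. \tag{6}$$

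### 4.2 Discussion

Theorem 4.4 of [14] asserts the lower bound $\sqrt{N\mathscr L}-2\sqrt{\mathscr M}-cw(\Theta)-\eta$ with failure probability $c_1\exp(-c_2\eta^2+\log p)$. Inequality (6) gives this with $c=\sqrt{\mathscr M}$, $c_1=1$ and $c_2=1/(2\mathscr M)$.

Theorem 4.3 of [14] asserts

$$R^*\Big(\frac1NZ^T\boldsymbol\epsilon\Big)\le c_2(1+\epsilon_2)\frac{w(\Omega_R)}{\sqrt N}+c_1(1+\epsilon_1)\frac{w^2(\Omega_R)}{N^2} \tag{7}$$

with failure probability $c\exp(-\tau+\log p)$, where $\tau=\min(\epsilon_2^2,\epsilon_1)$. For $\tau\le N$ we obtain (7) even with $c_1=0$. This range is optimal in order: Appendix E.1 gives a model in which (7), with constants independent of $N$, fails whenever $\tau/N\to\infty$.

If $\phi\ge1$, as for the Lasso and Group Lasso, then $\phi\le\phi^2\le\frac\pi2w^2(\Omega_R)$ by (11) below. In that case (5) gives (7) for all $\epsilon_1,\epsilon_2$, with $N^2$ replaced by $N$.

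The restriction $\tau\le N$ costs nothing in the error bound. Suppose that $\tau\ge2$ and

$$N\ge\frac{4\mathscr M}{\mathscr L}\big(1+w(\Theta)+\sqrt{2\tau}\big)^2,$$

which already forces $\tau\le N$. Taking $\eta=\sqrt{2\mathscr M\tau}$ in (6) gives $\kappa=\mathscr L/4$. Choose $\lambda_N=4rK(w(\Omega_R)+\phi\sqrt\tau)/\sqrt N$. By (4) and Lemma 4.2, with probability at least $1-2pe^{-\tau}$,

$$\|\Delta_j\|_2\le\frac{16(1+r)K}{\mathscr L}\,\Psi_j\,\frac{w(\Omega_R)+\phi\sqrt\tau}{\sqrt N}\qquad\text{for all }j. \tag{8}$$

This is a bound for each row. To bound $\|\Delta\|_2$, replace $\Psi_j$ by $(\sum_j\Psi_j^2)^{1/2}$.

### 4.3 Special Cases

Let $R$ be the Group Lasso norm for a partition into $J$ groups of size at most $m$, and suppose each $\beta_j^*$ has at most $s$ nonzero groups. Then $\phi=1$ and $w(\Omega_R)\le\sqrt m+\sqrt{2\log J}$. For $r=2$, the inequality

$$R(\beta_j^*+u)\ge R(\beta_j^*)+R(u)-2\sqrt s\,\|u\|_2$$

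gives $\Psi_j\le4\sqrt s$, and hence $w(\Theta)\le4\sqrt s\,w(\Omega_R)$.

Take $\tau=2+2\log p$ and note that $p\le mJ$. Once $N\gtrsim s(m+\log J)$, (8) bounds every row error by $O(\sqrt{s(m+\log J)/N})$ with probability at least $1-2e^{-2}/p$. The constants depend only on $\mathscr L$, $\mathscr M$ and $\Lambda_{\max}(\Sigma)$. The Lasso is the case $m=1$, $J=dp$.

### 4.4 Proof Sketch

**Bound on regularization parameter.** Let $\xi$ be a column of $E$, and let $(X',\xi')$ be an independent copy of $(X,\xi)$. The factors $X+X'$ and $\xi-\xi'$ are independent, and their product has conditional mean $X^T\xi$. Jensen's inequality therefore replaces $X^T\xi$ by a multiple of $\|g\|_2h$, whose moments factor.

**Restricted eigenvalue condition.** By Lemma 3.1, each $X^{(k)}$ is distributed as $\sqrt{\mathscr L}$ times a standard Gaussian matrix plus an independent remainder. We apply Gordon's comparison to the standard part and leave the remainder in place. The width term in each block is $\sqrt{\mathscr M/d}\,w(\Theta)$, and recombining the blocks multiplies it by at most $\sqrt d$.

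## 5 Conclusions

For stable Gaussian VAR models and row-separable norms, the Gaussian width guarantees follow from one covariance estimate and three classical inequalities. The argument gives explicit constants and corrects the far tail of the bound on the regularization parameter. Both proofs use Gaussianity in an essential way.

# Appendix

## A Gaussian Inequalities

**(G1) Domination.** If $\zeta$ is centered Gaussian with $\operatorname{Cov}(\zeta)\preceq mI$ and $f$ is convex, then $\mathbb Ef(\zeta)\le\mathbb Ef(\sqrt m\,h)$. To see this, add an independent centered Gaussian vector with covariance $mI-\operatorname{Cov}(\zeta)$ and apply Jensen's inequality.

**(G2) Concentration** [5, Chapters 3 and 5]. If $f$ is $b$-Lipschitz, then $\operatorname{Var}f(g)\le b^2$ and $\mathbb P[f(g)-\mathbb Ef(g)\ge s]\le e^{-s^2/(2b^2)}$ for $s>0$.

The variance bound gives $\sqrt n-1\le\mathbb E\|g\|_2\le\sqrt n$ in $\mathbb R^n$. For $\tau\ge2$, integrating the tail gives $\mathbb E(f-\mathbb Ef)_+^\tau\le b^\tau2^{\tau/2}\Gamma(1+\tau/2)\le(b\sqrt\tau)^\tau$. Thus, for $f\ge0$,

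$$\|f(g)\|_{L^\tau}\le\mathbb Ef(g)+b\sqrt\tau. \tag{9}$$

**(G3) Gordon's comparison** [9]. Let $(P_{uv})$ and $(Q_{uv})$ be finite centered Gaussian arrays. Suppose that $\mathbb E(P_{uv}-P_{u'v'})^2\le\mathbb E(Q_{uv}-Q_{u'v'})^2$ for all indices, with equality when $u=u'$. Then

$$\mathbb E\min_u\max_vP_{uv}\ge\mathbb E\min_u\max_vQ_{uv}.$$

For completeness, we recall the interpolation proof, in the style of [7]. As $\theta\to\infty$, the function $F(x)=-\theta^{-1}\log\sum_u(\sum_ve^{\theta x_{uv}})^{-1}$ tends uniformly to the min-max. Its first derivatives are positive and sum to one, so its Hessian has zero row sums. For $u\ne u'$, we have $\partial_{uv}\partial_{u'v'}F=\theta\,\partial_{uv}F\,\partial_{u'v'}F\ge0$. Take $P,Q$ independent and let $a,b$ range over index pairs. Gaussian integration by parts gives

$$\frac{d}{ds}\mathbb EF(\sqrt sP+\sqrt{1-s}\,Q)=\frac14\sum_{a,b}\big[\mathbb E(Q_a-Q_b)^2-\mathbb E(P_a-P_b)^2\big]\,\mathbb E\,\partial_a\partial_bF\ge0.$$

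Integrate over $0<s<1$ and let $\theta\to\infty$.

## B Properties of Data Matrix $X$

*Proof of Lemma 3.1.* For $b\in\mathbb C^p$, direct multiplication of block column vectors gives

$$(I-z\mathbf A)\,(b,zb,\ldots,z^{d-1}b)=(H(z)b,0,\ldots,0).$$

Hence $H(z)$ is invertible for $|z|\le1$, and

$$d\,\|H(z)^{-1}\|_2^2\le\|(I-z\mathbf A)^{-1}\|_2^2\qquad\text{for }|z|=1. \tag{10}$$

Write $H(z)^{-1}=\sum_{k\ge0}\Phi_kz^k$. The coefficients decay geometrically, and the stationary solution of (1) is $x_t=\sum_{k\ge0}\Phi_k\epsilon_{t-k}$ [12, Chapter 2]. For a finitely supported sequence $a_t\in\mathbb R^p$, put $\hat a(z)=\sum_ta_tz^{-t}$. The coefficient of $\epsilon_s$ in $\sum_t\langle a_t,x_t\rangle$ is the coefficient of $z^{-s}$ in $H(z)^{-T}\hat a(z)$. By Parseval's identity,

$$\operatorname{Var}\sum_t\langle a_t,x_t\rangle=\frac1{2\pi}\int_0^{2\pi}\big\|\Sigma^{1/2}H(e^{i\omega})^{-T}\hat a(e^{i\omega})\big\|_2^2\,d\omega.$$

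By (10) and the definitions of $\mathscr L$ and $\mathscr M$, this lies between $\mathscr L\sum_t\|a_t\|_2^2$ and $(\mathscr M/d)\sum_t\|a_t\|_2^2$. The entries of $X^{(k)}$ are distinct coordinates of $(x_0,\ldots,x_T)$, so the bounds on $\operatorname{Cov}(X^{(k)})$ follow.

Finally, split any $B\in\mathbb R^{N\times dp}$ into the same row blocks. By Cauchy–Schwarz,

$$\operatorname{Var}\langle X,B\rangle\le d\sum_k\operatorname{Var}\langle X^{(k)},B^{(k)}\rangle\le\mathscr M\|B\|_F^2.\qquad∎$$

## C Bound on Regularization Parameter

### C.1 Decoupling

Fix $j$, and let $\xi=E_{:,j}\sim\mathcal N(0,\sigma^2I_N)$, where $\sigma^2=\Sigma_{jj}\le\Lambda_{\max}(\Sigma)$. The pair $(X,\xi)$ is jointly Gaussian and centered. Row $i$ of $X$ is independent of $\xi_i$, so $\mathbb EX^T\xi=0$. For an independent copy $(X',\xi')$, it follows that

$$X^T\xi=\mathbb E\big[(X+X')^T(\xi-\xi')\,\big|\,X,\xi\big].$$

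The cross-covariance of $X+X'$ and $\xi-\xi'$ is $\operatorname{Cov}(X,\xi)-\operatorname{Cov}(X',\xi')=0$. These factors are therefore independent, and their product has the law of $2\sigma X^Tg$.

Given $g$, the vector $X^Tg$ is centered Gaussian with covariance at most $\mathscr M\|g\|_2^2I$. This follows from Lemma 3.1, since $\langle X^Tg,a\rangle=\langle X,ga^T\rangle$. For $\tau\ge2$, apply Jensen's inequality and then (G1) to the convex function $R^*(\cdot)^\tau$:

$$\|R^*(X^T\xi)\|_{L^\tau}\le2\sigma\|R^*(X^Tg)\|_{L^\tau}\le2\sigma\sqrt{\mathscr M}\,\big\|\|g\|_2\big\|_{L^\tau}\|R^*(h)\|_{L^\tau}.$$

### C.2 Overall bound

Write $w=w(\Omega_R)$. The function $R^*$ is $\phi$-Lipschitz and $\mathbb ER^*(h)=w$, so (9) gives

$$\|R^*(X^T\xi)\|_{L^\tau}\le\frac Ke(\sqrt N+\sqrt\tau)(w+\phi\sqrt\tau).$$

By Markov's inequality, a variable exceeds $e$ times its $L^\tau$ norm with probability at most $e^{-\tau}$. A union bound over $j$ in (3) proves (4).

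For (5), we may assume $\tau\ge2$, since the probability bound is otherwise vacuous. The set $\Omega_R$ is symmetric, so

$$w\ge\max_{u\in\Omega_R}\mathbb E|\langle h,u\rangle|=\sqrt{2/\pi}\,\phi. \tag{11}$$

In particular $\phi\le\frac32w$, and

$$(\sqrt N+\sqrt\tau)(w+\phi\sqrt\tau)\le\sqrt N\,w\big(1+\tfrac52\sqrt\tau\big)+\tau\phi.$$

Since $\sqrt\tau\le\epsilon_2$ and $\tau\le\epsilon_1$, this proves (5). If $\tau\le N$, then $\tau\phi\le\frac32\sqrt{N\tau}\,w$, so the whole right side is at most $\sqrt N\,w(1+4\epsilon_2)$. This proves Theorem 4.3. ∎

## D Restricted Eigenvalue Condition

### D.1 Bound for one block

**Lemma D.1.** *Let $W$ be a centered Gaussian $n\times q$ matrix with $\ell I\preceq\operatorname{Cov}(W)\preceq mI$, where $\ell\ge0$. For every nonempty $S\subseteq S^{q-1}$,*

$$\mathbb E\inf_{u\in S}\|Wu\|_2\ge\sqrt\ell\,(\sqrt n-1)-\sqrt m\,w(S).$$

*Proof.* In distribution, $W=\sqrt\ell\,G+V$, where $G$ has independent standard Gaussian entries and $V$ is an independent centered Gaussian matrix with covariance $\operatorname{Cov}(W)-\ell I$. For $u\in S$ and $v\in S^{n-1}$, set

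$$P_{uv}=\sqrt\ell\,\langle v,Gu\rangle+\langle v,Vu\rangle,\qquad Q_{uv}=\sqrt\ell\,\big(\langle g,v\rangle+\langle h,u\rangle\big)+\langle v,Vu\rangle.$$

The matrix $V$ contributes equally to the increments of both processes, so

$$\mathbb E(Q_{uv}-Q_{u'v'})^2-\mathbb E(P_{uv}-P_{u'v'})^2=2\ell\,(1-\langle u,u'\rangle)(1-\langle v,v'\rangle).$$

This is nonnegative and vanishes when $u=u'$. Thus (G3) applies on finite subsets. It extends to $S\times S^{n-1}$ by approximation, because both processes are Lipschitz in $(u,v)$ with integrable constants. Choosing $v=g/\|g\|_2$ in $Q$, we obtain

$$\mathbb E\inf_u\|Wu\|_2=\mathbb E\inf_u\max_vP_{uv}\ge\mathbb E\inf_u\max_vQ_{uv}\ge\sqrt\ell\,\mathbb E\|g\|_2-\mathbb E\sup_u\langle-\zeta,u\rangle,$$

where $\zeta=\sqrt\ell\,h+V^Tg/\|g\|_2$. Given $g$, the vector $\zeta$ is centered Gaussian with covariance at most $\ell I+(m-\ell)I=mI$. By (G1), the last expectation is at most $\sqrt m\,w(S)$. ∎

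### D.2 Overall bound

Fix $j$ with $\Theta_j$ nonempty, and let $f(X)=\inf_{u\in\Theta_j}\|Xu\|_2$. Let $n_k$ be the number of rows of $X^{(k)}$, so that $\sum_kn_k=N$. By Cauchy–Schwarz,

$$\|Xu\|_2\ge\sum_k\sqrt{\frac{n_k}N}\,\|X^{(k)}u\|_2,\qquad \sum_k\sqrt{\frac{n_k}N}\le\sqrt d.$$

Apply Lemma D.1 to each block, with $\ell=\mathscr L$ and $m=\mathscr M/d$. We only add expectations, so no independence between blocks is needed:

$$\begin{aligned}\mathbb Ef(X)&\ge\sum_k\sqrt{\frac{n_k}N}\Big(\sqrt{n_k\mathscr L}-\sqrt{\mathscr L}-\sqrt{\mathscr M/d}\;w(\Theta)\Big)\\&\ge\sqrt{N\mathscr L}-\sqrt{d\mathscr L}-\sqrt{\mathscr M}\,w(\Theta).\end{aligned}$$

The function $f$ is 1-Lipschitz in the Frobenius norm, and $\operatorname{Cov}(X)\preceq\mathscr MI$. Hence $f(X)$ is distributed as a $\sqrt{\mathscr M}$-Lipschitz function of a standard Gaussian vector. Let $\nu$ be the right side of (6). Since $d\mathscr L\le\mathscr M$, applying (G2) to $-f$ gives

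$$\mathbb P[f(X)<\nu]\le e^{-\eta^2/(2\mathscr M)}.$$

Take a union bound over $j$. We may assume $\nu>0$, since otherwise (6) is trivial. Every $\delta\in\operatorname{cone}(\Omega_E)$ has blocks $\delta_j\in\operatorname{cone}(\Omega_{E_j})$. Outside the exceptional event, therefore,

$$\|(I_p\otimes X)\delta\|_2^2=\sum_j\|X\delta_j\|_2^2\ge\nu^2\|\delta\|_2^2.$$

This proves Theorem 4.4. ∎

## E Counterexamples

These examples show that the two repairs in Section 1 are necessary. The proofs above do not use them.

### E.1 The far tail in (7)

Take $p=d=1$, $A_1=0$, $\Sigma=1$ and $R=|\cdot|$. Then $Z^T\boldsymbol\epsilon=S_N:=\sum_{t=1}^Nx_{t-1}x_t$, with independent standard Gaussian $x_t$. Let $\epsilon_1=\epsilon_2^2=\tau_N$, where $\tau_N/N\to\infty$ as $N\to\infty$. With constants independent of $N$, (7) would give

$$\mathbb P[|S_N|>s_N]\le ce^{-\tau_N},\qquad s_N=C\big(\sqrt{N\tau_N}+\tau_N/N\big)=o(\tau_N).$$

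Changing the sign of $x_0$ preserves the joint law and changes only the first summand of $S_N$. Thus, for large $s$,

$$\mathbb P[|S_N|>s]\ge\tfrac12\mathbb P[|x_0x_1|>s]\ge\tfrac12\mathbb P[|x_0|>\sqrt s]^2\ge e^{-2s}.$$

At $s=s_N$, these bounds contradict each other for large $N$.

### E.2 The larger error set

Lemma 4.1 of [14] defines the error set by the single inequality $R(\boldsymbol\beta^*+\delta)\le R(\boldsymbol\beta^*)+R(\delta)/r$. Take $d=1$, $p=N^3$ with $N\ge2$, $\Sigma=I$, $A_1=I/2$ and $R=\|\cdot\|_1$. Then $\mathscr L=4/9$, $\mathscr M=4$ and $\beta_j^*=\mathbf e_j/2$. Every $u\in\Theta_j$ has $\|u\|_1\le2r/(r-1)$, so $w(\Theta)=O(\sqrt{\log N})$.

Choose $\delta_1\in\ker X$ supported on at most $N+1$ coordinates, with $\|\delta_1\|_1=1$. For $j\ge2$, let $\delta_j=-\mathbf e_j/(p-1)$. Then $R(\boldsymbol\beta^*+\delta)\le R(\boldsymbol\beta^*)$, so $\delta$ lies in the larger set. Since $\|\delta\|_2^2\ge1/(N+1)$,

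$$\frac{\|Z\delta\|_2^2}{\|\delta\|_2^2}\le\frac{(N+1)\|X\|_F^2}{(p-1)^2}.$$

As $\mathbb E\|X\|_F^2=\frac43Np$, the right side has expectation $O(1/N)$. The restricted eigenvalue on the larger set therefore tends to zero in probability. With $\eta=\frac12\sqrt{N\mathscr L}$, the asserted lower bound would instead tend to infinity and hold with probability tending to one.
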